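# Certifying Explanation Scores of Black-Box Algorithms: Lower Bounds and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEWIS system of Galhotra, Pradhan and Salimi explains a black-box algorithm by bounding its necessity and sufficiency scores from input-output data. A causal diagram can imply much narrower bounds, but those depend on the algorithm's whole truth table. We study how much of this improvement an explainer can certify when it must be valid for every deterministic algorithm. We assume a known diagram without hidden confounders and a known, positive attribute distribution.

(1) Suppose a binary attribute influences $n$ conditionally independent fair bits, and let $N=2^n$. For a random algorithm, the diagram determines the scores up to an exponentially small error. Yet the best interval certifiable from $\sqrt{\lambda N\ln N}$ records per group converges to the set of scores at which the two potential decisions have mutual information at most $1/\lambda$. In particular, the LEWIS bounds are asymptotically optimal up to $\sqrt{n2^n}$ records.

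(2) On the same diagram, with identically distributed features following almost any fixed pair of laws, reaching a small fixed accuracy $\varepsilon$ takes $n^{\ln(1/\varepsilon)/(2\ln(1/\rho))+O(1)}$ records, where $\rho$ is a maximal correlation. For no pair of laws do $\mathrm{poly}(n,1/\varepsilon)$ adaptive queries suffice.

(3) On diagrams with bounded in-degrees and domains and $N$ attribute vectors, the worst-case number of records for small fixed accuracy is $\Theta(\sqrt{N\log N})$.

## 1 Introduction

A person who is refused a loan by an algorithm wants to know whether some change would have reversed the decision. LEWIS [11] answers with the probabilities that an attribute is *necessary* or *sufficient* for the decision, counting its indirect influence through other attributes. It treats the algorithm as a black box and does not require structural equations. Unless monotonicity is assumed, it therefore obtains only intervals [11, Proposition 4.1].

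These intervals use the causal diagram only to identify approval rates. A diagram says more than that, because it also asserts that different mechanisms are independent. Optimizing over all causal models compatible with the diagram gives the *sharp* interval, which can be far narrower. Methods for doing so [9, 20, 21] take as input the conditional table of the outcome. For a black box, this table has one entry for every possible input, and an auditor sees very few of them.

This paper asks **how far the LEWIS bounds can be improved by an explainer that observes a limited number of decisions**.

**Example 1.1.** Opening a savings account ($X$) may influence $n$ features, which are independent fair bits both among applicants with an account and among those without. Consider a random loan algorithm that approves each possible input independently with probability $0.95$. As $n$ grows, *every* compatible causal model says that opening an account would reverse about 95% of the refusals of applicants without one. The LEWIS interval for this sufficiency score tends to $[0,1]$.

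There appears to be much room for improvement. However, with $o(2^{n/2})$ queries no valid explainer can certify even a score of 1%. Certifying 90%, the recourse threshold used in [11], takes about $30\sqrt{N\ln N}$ records per group, where $N=2^n$.

**Our contributions.** All results concern deterministic algorithms and global scores. The diagram is known and has no hidden confounders, and the attribute distribution is known and positive.

1. **An exact trade-off** between records and certifiable bounds, for random algorithms on fair binary features (Section 4.1). The optimal interval equals the LEWIS interval up to a threshold and then shrinks along the level sets of mutual information.
2. **Lower bounds for every feature law** when the features are i.i.d. given $X$ (Section 4.2). For almost all laws we determine the exponent of the record complexity up to an additive constant. Adaptive queries also cost $n^{\Theta(\log(1/\varepsilon))}$.
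3. **A square-root upper bound for all diagrams** (Section 4.3). For bounded in-degrees and domains and fixed accuracy, it matches the first lower bound up to a constant factor.

## 2 Preliminaries

| Symbol | Meaning |
|---|---|
| $f$, $O$ | black-box algorithm and its decision |
| $a$, $b$ | approval rates under $X\leftarrow0$ and $X\leftarrow1$ |
| $\theta$ | necessity and sufficiency score |
| $\mathrm{Sharp}(f)$ | range of $\theta$ over compatible models |
| $J^{+\varepsilon}$ | the interval $J$ widened by $\varepsilon$ at each end |
| $\mathrm{KL}$, $\mathrm{TV}$ | relative entropy (in nats) and total variation distance |

**Causal models.** Let $G$ be a directed acyclic graph on attributes $\mathbf V$, each with a finite domain of size at least two. Let $\Pr(\mathbf v)$ be a strictly positive distribution that factorizes along $G$. A causal model [16] is *compatible* if each attribute is a function of its parents and its own exogenous variable, the exogenous variables are independent, and the induced distribution is $\Pr(\mathbf v)$. An algorithm is a function $f:Dom(\mathbf I)\to\{0,1\}$ with $\mathbf I\subseteq\mathbf V$. Its decision is $O=f(\mathbf I)$.

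**Explanation scores.** For a binary attribute $X$, put
$$\theta=\Pr(O_{X\leftarrow0}=0,\ O_{X\leftarrow1}=1),\qquad a=\Pr(O_{X\leftarrow0}=1),\qquad b=\Pr(O_{X\leftarrow1}=1).$$
The law $P_x$ of $\mathbf I_{X\leftarrow x}$ is the same in all compatible models, and hence so are $a$ and $b$. The LEWIS bound is
$$\theta\in\mathrm{Lewis}(a,b)=[\max(0,b-a),\ \min(b,1-a)].$$
When $X$ has no parents, the sufficiency score is $\theta/(1-a)$ and the necessity score is $\theta/b$. Their bounds in [11] are then rescalings of this interval, so we work with $\theta$.

**The star diagram.** Our lower bounds use the diagram with edges $X\to Z_j$ for $j=1,\dots,n$, and inputs $\mathbf I=(X,Z_1,\dots,Z_n)$. Each $Z_j$ has law $p$ given $X=0$ and law $q$ given $X=1$. We write $f_x(z)=f(x,z)$.

**Probabilistic tools.** Besides the inequalities of Chebyshev, Hoeffding and Pinsker, we use the following standard facts [2, 5].

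- *Chernoff.* If $S$ is a sum of independent $[0,1]$-valued variables, $\mathbb ES\le U$ and $0<\eta\le1$, then $\Pr(|S-\mathbb ES|>\eta U)\le2e^{-\eta^2U/3}$.
- *Bounded differences.* If changing the $i$th of several independent variables changes $g$ by at most $c_i$, then $\Pr(|g-\mathbb Eg|>\eta)\le2\exp(-2\eta^2/\sum c_i^2)$.
- *Gaussian concentration.* An $\ell$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\Pr(|g-\mathbb Eg|>\eta)\le2e^{-\eta^2/(2\ell^2)}$.
- *Types.* The empirical law $\hat\mu$ of $k$ independent draws from a law $\mu$ on four points satisfies $\Pr(k\,\mathrm{KL}(\hat\mu\|\mu)\ge u)\le(k+1)^4e^{-u}$.

## 3 Certified Explanations Using Records and Queries

An *explainer* knows $G$ and $\Pr(\mathbf v)$ exactly, may randomize, and has unlimited computing power. It learns about $f$ in one of two ways, and then outputs a closed interval $J$.

**Records.** It receives $m$ independent inputs from each of $P_0$ and $P_1$, together with their decisions. When $X$ has no parents, these are historical records from the two groups.

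**Queries.** It evaluates $f$ at $Q$ inputs of its choice, adaptively. Note that $2m$ queries can simulate $m$ records per group.

**Definition 3.1.** An explainer is *$\delta$-valid* if, for every $f$, we have $\mathrm{Sharp}(f)\subseteq J$ with probability at least $1-\delta$. It is *$\varepsilon$-sharp* if, for every $f$, with probability at least $0.9$,
$$\mathrm{Sharp}(f)\subseteq J\subseteq\mathrm{Sharp}(f)^{+\varepsilon}.\tag{1}$$

Only finitely many causal models matter. Let $B$ be the sum, over attributes, of the squared number of entries in the attribute's conditional probability table. The decision $O$ does not contribute to $B$.

**Lemma 3.2.** There is a list of at most $e^B$ compatible models, independent of $f$, such that for every $f$ both endpoints of $\mathrm{Sharp}(f)$ are attained on the list.

*Proof.* Consider an attribute with $c$ values and $r$ parent configurations. Its mechanism amounts to a distribution over the $c^r$ maps from parent configurations to values. Compatibility imposes $rc$ linear equations on this distribution, separately for each attribute.

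A vertex of the resulting polytope has at most $rc$ positive entries and is determined by its support. So there are at most $(c^r)^{rc}\le e^{(rc)^2}$ vertices. The score is linear in each attribute's distribution when the others are fixed. Its extrema are therefore attained at tuples of vertices. ∎

On the star, the mechanism of $Z_j$ is an arbitrary coupling $\nu_j$ of $p$ and $q$. With $(Z,Z')\sim\nu=\bigotimes_j\nu_j$,
$$\theta=\mathbb E_\nu\big[(1-f_0(Z))f_1(Z')\big].\tag{2}$$
For fixed $p$ and $q$, the list has $e^{O(n)}$ members.

For fair bits, each vertex coupling either keeps the bit or flips it. Thus, with $N=2^n$, the endpoints of $\mathrm{Sharp}(f)$ are the least and greatest of
$$\theta_s(f)=\frac1N\sum_z(1-f_0(z))f_1(z\oplus s),\qquad s\in\{0,1\}^n.\tag{3}$$

## 4 Lower Bounds and Algorithms

### 4.1 Improving on LEWIS: The Exact Trade-off

Consider the star with fair bits and fix $a,b\in(0,1)$. Let $F$ be the random algorithm whose values are independent, with $F_0(z)\sim\mathrm{Bernoulli}(a)$ and $F_1(z)\sim\mathrm{Bernoulli}(b)$. Once drawn, $F$ is a fixed deterministic algorithm. Put $t_*=(1-a)b$. All limits are as $n\to\infty$.

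**Proposition 4.1.** With probability $1-o(1)$, every point of $\mathrm{Sharp}(F)$ is within $\sqrt{n/N}$ of $t_*$, and the approval rates of $F$ are within $\sqrt{n/N}$ of $a$ and $b$.

*Proof.* Each $\theta_s(F)$ and each approval rate is an average of $N$ independent Bernoulli variables with the stated mean. By Hoeffding's inequality, the total failure probability is at most $2(N+2)e^{-2n}$. ∎

So the score is essentially identified. To describe what can be certified, let $\mu_t$ be the following law on pairs of decisions, for $t\in\mathrm{Lewis}(a,b)$:
$$\mu_t(0,1)=t,\quad\mu_t(0,0)=1-a-t,\quad\mu_t(1,1)=b-t,\quad\mu_t(1,0)=a-b+t.$$
The law $\mu_*=\mu_{t_*}$ is the product of its marginals. Hence $\mathrm{MI}(t)=\mathrm{KL}(\mu_t\|\mu_*)$ is the mutual information between the two potential decisions when the score is $t$. It is continuous and convex, vanishes at $t_*$, and is at most $\ln2$. Define the interval
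$$J_\lambda=\{t\in\mathrm{Lewis}(a,b):\ \lambda\,\mathrm{MI}(t)\le1\}.$$

**Proposition 4.2.** On the star with fair bits, let $m^2/(N\ln N)\to\lambda\in(0,\infty)$ and fix $\varepsilon>0$. The following probabilities include the draw of $F$.

(a) Every $\delta$-valid explainer with $m$ records per group, run on $F$, satisfies $J^{+\varepsilon}\supseteq J_\lambda$ with probability at least $1-2\delta-o(1)$.

(b) There is an $o(1)$-valid explainer with $m$ records per group that, run on $F$, satisfies $J\subseteq J_\lambda^{+\varepsilon}$ with probability $1-o(1)$. It does not need to know $a$ or $b$.

(c) Every $\delta$-valid explainer with $Q$ adaptive queries, run on $F$, satisfies $J^{+\varepsilon}\supseteq\mathrm{Lewis}(a,b)$ with probability at least $1-2\delta-Q^2/(2N)-o(1)$.

*Proof.* Let $A_x$ be the set of feature vectors seen in group $x$. Put $C_s=A_0\cap(A_1\oplus s)$ and $k_s=|C_s|$.

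For records, $\Pr(z\in A_x)=1-(1-1/N)^m\sim m/N$. Membership indicators of distinct points are negatively correlated, since $(1-2/N)^m\le(1-1/N)^{2m}$. The two sets are independent, so
$$\bar k:=\mathbb Ek_s\sim\lambda\ln N,\qquad\mathrm{Var}(k_s)\le\bar k.\tag{4}$$
The law of $k_s$ does not depend on $s$.

*Planted algorithms.* Define $F^{t,s}$ by drawing the $N$ pairs $(F_0(z),F_1(z\oplus s))$ independently from $\mu_t$. Let $F^t$ be this algorithm with $s$ uniform.

With probability $1-o(1)$, the score $\theta_s(F^{t,s})$ is within $\varepsilon/2$ of $t$. A valid explainer run on $F^t$ therefore outputs an interval meeting $[t-\varepsilon/2,\,t+\varepsilon/2]$ with probability at least $1-\delta-o(1)$. On $F$, this probability falls by at most the total variation distance $\mathrm{TV}_t$ between the explainer's observations under $F$ and under $F^t$.

*Part (c).* Fix the explainer's coins and a transcript. The transcript has the same probability under $F$ and $F^{t,s}$ unless $s\in A_0\oplus A_1$. There are at most $|A_0||A_1|\le Q^2/4$ such shifts. Hence $\mathrm{TV}_t\le Q^2/(4N)$. Apply this at both endpoints of $\mathrm{Lewis}(a,b)$.

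*Part (a).* By convexity, each endpoint of $J_\lambda$ is within $\varepsilon/2$ of some $t$ with $\lambda\,\mathrm{MI}(t)<1$. It suffices to show that $\mathrm{TV}_t\to0$ for such $t$.

Put $h=\mu_t/\mu_*$. The likelihood ratio of the records under $F^t$ relative to $F$ is
$$L=\frac1N\sum_sL_s,\qquad L_s=\prod_{z\in C_s}h\big(F_0(z),F_1(z\oplus s)\big).$$
Choose $\gamma$ with $\lambda\,\mathrm{MI}(t)<\gamma<1$, and put $K=2\lambda\ln N$. Define
$$\tilde L_s=L_s\,\mathbf 1\{L_s\le N^\gamma,\ k_s\le K\},\qquad\tilde L=\frac1N\sum_s\tilde L_s.$$
Expectations below are under $F$.

The mean $\mathbb E\tilde L_s$ is the probability of the truncation event under $F^{t,s}$. Under that law, given $k_s$, the variable $\ln L_s$ is a sum of $k_s$ bounded i.i.d. terms of mean $\mathrm{MI}(t)$. By (4) and the law of large numbers, $\mathbb E\tilde L\to1$.

For the second moment, condition on $A_0$ and $A_1$, and fix $s$ with $k_s\le K$. The shift $s$ defines a matching between the two groups, joining $z\in C_s$ to $z\oplus s$. For $s'\ne s$, the two matchings share no edge. A cycle in their union alternates between them, so it forces both $z$ and $z\oplus s\oplus s'$ into $C_s$ for some $z$. Thus the union is a forest for all but at most $K^2+1$ values of $s'$, where we count $s'=s$ among the exceptions.

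The function $h$ has mean one in each argument when the other is fixed. Integrating out leaves one at a time gives $\mathbb E[L_sL_{s'}\mid A_0,A_1]=1$ in the forest case. For an exceptional $s'$,
$$\mathbb E[\tilde L_s\tilde L_{s'}\mid A_0,A_1]\le N^\gamma\,\mathbb E[L_s\mid A_0,A_1]=N^\gamma.$$
Shifts with $k_s>K$ contribute zero. Therefore
$$\mathbb E\tilde L^2\le1+(K^2+1)N^{\gamma-1}=1+o(1).$$
It follows that $\mathbb E(\tilde L-1)^2\to0$. Since $L\ge\tilde L$, we obtain $\mathrm{TV}_t=\mathbb E(1-L)_+\le\mathbb E|1-\tilde L|\to0$.

*Part (b).* Put $\eta=n^{-1/4}$. Let $\hat a,\hat b$ be the empirical approval rates, and let $\hat\mu_s$ be the empirical law of the decision pairs indexed by $C_s$. Call $s$ *admissible* if $k_s\ge(1-\eta)\bar k$ and the marginal means of $\hat\mu_s$ are within $\eta$ of $\hat a$ and $\hat b$. The explainer outputs the convex hull of the values $\hat\mu_s(0,1)$ over admissible $s$, widened by $\eta$. If no shift is admissible, it outputs $[0,1]$.

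To prove validity, fix any $f$ and $s$. The law of $C_s$ is invariant under permutations of the cube, so $C_s$ is a uniform subset given its size. Given $k_s\ge1$, the value $\hat\mu_s(0,1)$ and the two marginal means are then unbiased for $\theta_s(f)$ and the approval rates of $f$, with variances at most $1/(4k_s)$. By (4) and Chebyshev's inequality, $s$ is admissible and $|\hat\mu_s(0,1)-\theta_s(f)|\le\eta$, except with probability $O(1/(\eta^2n))$. This bound is uniform in $f$ and $s$. Apply it to a minimizing and a maximizing shift in (3).

Now run the explainer on $F$. Given $A_0$ and $A_1$, the $k_s$ pairs belonging to a shift are i.i.d. with law $\mu_*$. Apply the types bound with $u=\ln N+5\ln(k_s+1)$, and sum over the shifts with $k_s\ge(1-\eta)\bar k$. With probability $1-O(1/n)$, every admissible shift satisfies
$$\mathrm{KL}(\hat\mu_s\|\mu_*)\le\frac{\ln N+5\ln(k_s+1)}{k_s}\le\frac1\lambda+o(1).$$
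With probability $1-o(1)$, their marginal means are also all within $2\eta$ of $a$ and $b$. The simplex is compact and $\mathrm{KL}(\cdot\|\mu_*)$ is continuous on it. Every limit point of such laws is therefore some $\mu_t$ with $t\in J_\lambda$, which proves (b). ∎

Taking $\lambda=1/\ln2$ gives $J_\lambda=\mathrm{Lewis}(a,b)$. So with at most $\sqrt{n2^n}$ records per group, **neither LEWIS bound can be improved by a constant**, whatever the approval rates.

**Example 4.3.** In Example 1.1, $a=b=0.95$, and a sufficiency score of $0.9$ corresponds to $t=0.045$. Here $\mathrm{MI}(t)\approx0.0011$, so the threshold for certifying recourse is $\sqrt{N\ln N/\mathrm{MI}(t)}\approx30\sqrt{N\ln N}$.

**Remark 4.4.** If $b\ge a$ and $t=b-a$, then $\mu_t(1,0)=0$. In its planted model, $F^t$ then satisfies the monotonicity assumption of [11, Proposition 4.2]. By Proposition 4.1, $F$ violates that assumption on a fraction $a(1-b)+o(1)$ of the population in every compatible model. The proof above shows that $o(2^{n/2})$ queries cannot distinguish the two.

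### 4.2 Handling Arbitrary Feature Distributions

Fair bits admit deterministic couplings, which most distributions do not. We now fix arbitrary positive laws $p$ and $q$. Define
$$\rho=\max_{\nu,\xi,\zeta}\ \mathbb E_\nu[\xi(Z_1)\zeta(Z_1')].$$
Here $\nu$ ranges over couplings of $p$ and $q$, and $\xi,\zeta$ have mean zero and variance one under $p,q$ respectively. A dependent coupling exists, so $\rho>0$.

We have $\rho=1$ exactly when $p(E)=q(E')$ for some nonempty proper sets $E,E'$. Indeed, correlation one makes the level sets of $\xi$ and $\zeta$ coincide almost surely, and events of equal probability can be coupled to coincide. Thus $\rho<1$ outside finitely many hyperplanes.

Fix a maximizer $(\nu^+,\xi,\zeta)$. Let $\nu^-$ be a coupling that minimizes $\mathbb E[\xi\zeta]$, and put $\bar\rho=\frac12(\rho-\mathbb E_{\nu^-}[\xi\zeta])$. The independent coupling has correlation zero, so $\rho/2\le\bar\rho\le\rho$.

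Let $\mathrm{Rec}(n,\varepsilon)$ be the least number of records per group used by an $\varepsilon$-sharp explainer on the star. Define $\mathrm{Qry}(n,\varepsilon)$ likewise for adaptive queries.

**Proposition 4.5.** Fix positive laws $p,q$, an integer $d\ge2$ and $\varepsilon>0$. On the star, as $n\to\infty$:

(a) if $\varepsilon\le\rho^d/13$, then $\mathrm{Rec}(n,\varepsilon)=\Omega(n^{d/2})$;

(b) if $\varepsilon\le\bar\rho^{\,d}/13$, then $\mathrm{Qry}(n,\varepsilon)=\Omega(n^{d/2})$;

(c) if $\varepsilon>\rho^{d+1}/2$, then $\mathrm{Rec}(n,\varepsilon)=O(n^{d/2+1})$.

The implied constants may depend on $p,q,d$ and $\varepsilon$.

*Proof of (a) and (b).* Put $D=\binom nd$. Define vectors indexed by the $d$-subsets $S$ of $\{1,\dots,n\}$:
$$\phi_0(z)_S=D^{-1/2}\prod_{j\in S}\xi(z_j),\qquad\phi_1(z)_S=D^{-1/2}\prod_{j\in S}\zeta(z_j).$$
In group $x$ we have $\mathbb E\,\phi_x\phi_x^\top=\mathrm{Id}/D$. All entries have magnitude at most $\kappa/\sqrt D$, where $\kappa=\max(\|\xi\|_\infty,\|\zeta\|_\infty)^d$.

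Draw standard Gaussian vectors $u_0,u_1\in\mathbb R^D$. Independently of them, draw i.i.d. standard Gaussians $e(x,z)$, one for each input. Set
$$Y(x,z)=\langle u_x,\phi_x(z)\rangle+e(x,z),\qquad f(x,z)=\mathbf 1\{Y(x,z)>0\}.$$
Under the *null* law $\mathbb P_0$, the vectors $u_0$ and $u_1$ are independent. For $s\in\{\pm1\}^n$, the *planted* law $\mathbb P_s$ has $u_{1,S}=s_Su_{0,S}$, where $s_S=\prod_{j\in S}s_j$. For (a), take $s=(1,\dots,1)$ and $r=\rho$. For (b), take $s$ uniform and $r=\bar\rho$.

*Step 1: the scores concentrate.* Fix a causal model $\nu$, and either the null law or one planted law. Given $u=(u_0,u_1)$, the values of $f$ are independent. Changing $f_0(z)$ changes (2) by at most $p^{\otimes n}(z)$, and similarly for $f_1$. The squares of these bounds sum to at most $2\beta^n$, where $\beta<1$ is the largest entry of $p$ and $q$.

With $\Phi$ the normal distribution function,
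$$\mathbb E[\theta\mid u]=\mathbb E_\nu\big[\Phi(-\langle u_0,\phi_0(Z)\rangle)\,\Phi(\langle u_1,\phi_1(Z')\rangle)\big].$$
Replacing $u$ by $u'$ changes this by at most $D^{-1/2}(\|u_0-u_0'\|+\|u_1-u_1'\|)$. It is thus a $2D^{-1/2}$-Lipschitz function of the underlying standard Gaussian vector. Bounded differences and Gaussian concentration give
$$\Pr(|\theta-\mathbb E\theta|>2\eta)\le2e^{-\eta^2\beta^{-n}}+2e^{-\eta^2D/8}.\tag{5}$$

*Step 2: the two laws have different sharp intervals.* Under the null, $\mathbb E\theta=1/4$ in every model. Since $D/n\to\infty$, we can sum (5) over the $e^{O(n)}$ models of Lemma 3.2. Both endpoints of $\mathrm{Sharp}(f)$ therefore tend to $1/4$ in probability.

Under $\mathbb P_s$, use the model $\nu=\bigotimes_j\nu^{s_j}$. Sheppard's formula says that centered jointly Gaussian variables with correlation $c$ satisfy $\Pr(Y\le0<Y')=\frac14-\frac{\arcsin c}{2\pi}$. For fixed $s,Z,Z'$, the correlation of $Y(0,Z)$ and $Y(1,Z')$ is
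$$\frac{D^{-1}\sum_S\prod_{j\in S}s_j\xi(Z_j)\zeta(Z'_j)}{\sqrt{(1+\|\phi_0(Z)\|^2)(1+\|\phi_1(Z')\|^2)}}.\tag{6}$$
For bounded $v_j$, we have $D^{-1}\sum_S\prod_{j\in S}v_j=(n^{-1}\sum_jv_j)^d+O(1/n)$. The variables $s_j\xi(Z_j)\zeta(Z_j')$ are i.i.d. with mean $r$, while $\xi^2$ and $\zeta^2$ have mean one. Hence (6) tends to $r^d/2$ in probability.

By bounded convergence and (5), the score in this model converges in probability to
$$\frac14-\frac{\arcsin(r^d/2)}{2\pi}\le\frac14-\frac{r^d}{4\pi}<\frac14-\varepsilon.$$
Choose a threshold strictly between this limit and $\frac14-\varepsilon$. The lower endpoint output by an $\varepsilon$-sharp explainer is above the threshold under the null and below it under the planted law, each with probability at least $0.9-o(1)$. So its observations must satisfy
$$\mathrm{TV}\ge0.8-o(1).\tag{7}$$

*Step 3: the likelihood ratio.* Give the explainer the real values $Y$, which can only help it. Fix its coins and discard repeated inputs. Let $y$ be the vector of answers at the inputs $(x_i,z_i)$.

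For this list of inputs, let $\Sigma$ be the covariance matrix under $\mathbb P_0$ and $\Sigma+\Delta_s$ the covariance matrix under $\mathbb P_s$. Both are $\succeq\mathrm{Id}$, and
$$(\Delta_s)_{ik}=\mathbf 1\{x_i\ne x_k\}\sum_Ss_S\,\phi_{x_i}(z_i)_S\,\phi_{x_k}(z_k)_S.$$
Even for an adaptive list, the density of the transcript is the corresponding Gaussian density at $y$. This holds because each input is determined by earlier answers, so each conditional density is the same as for a fixed list.

Put $w=\Sigma^{-1}y$. We use concavity of $\ln\det$ and the identity
$$(\Sigma+\Delta)^{-1}=\Sigma^{-1}-\Sigma^{-1}\Delta\Sigma^{-1}+\Sigma^{-1}\Delta(\Sigma+\Delta)^{-1}\Delta\Sigma^{-1}.$$
They give
$$2\ln\frac{d\mathbb P_0}{d\mathbb P_s}(y)\le\operatorname{tr}(\Sigma^{-1}\Delta_s)-w^\top\Delta_sw+\|\Delta_sw\|^2.\tag{8}$$

*Step 4: records.* The inputs are independent of $Y$. Conditional on them, $\mathbb E_0ww^\top=\Sigma^{-1}\preceq\mathrm{Id}$. So the first two terms of (8) cancel in expectation, and the third has mean at most $\|\Delta_s\|_F^2$.

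Independent records from the two groups satisfy $\mathbb E\langle\phi_0,\phi_1\rangle^2=1/D$. Hence $\mathbb E\|\Delta_s\|_F^2\le2m^2/D$, and $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le m^2/D$. Pinsker's inequality and (7) give $m=\Omega(\sqrt D)$, proving (a).

*Step 5: adaptive queries.* Pad the run to exactly $Q$ distinct queries. Fix a transcript and average (8) over uniform $s$. The first two terms vanish, because $\mathbb E_s\Delta_s=0$. For the third, put $\hat u_x=\sum_{k:x_k=x}w_k\phi_x(z_k)$. The characters $s_S$ are orthonormal, so
$$\mathbb E_s(\Delta_sw)_i^2=\sum_S\phi_{x_i}(z_i)_S^2\,\hat u_{1-x_i,S}^2\le\frac{\kappa^2}D\big(\|\hat u_0\|^2+\|\hat u_1\|^2\big).$$
Moreover,
$$\|\hat u_0\|^2+\|\hat u_1\|^2=w^\top(\Sigma-\mathrm{Id})w\le y^\top\Sigma^{-1}y.$$
The last expression is the sum of the squared standardized errors in predicting each answer from the earlier ones. Under $\mathbb P_0$, each such error is standard normal given the past, so the sum has mean $Q$. By convexity,
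$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb E_s\mathbb P_s)\le\mathbb E_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\frac{\kappa^2Q^2}{2D}.$$
Pinsker's inequality and (7) prove (b). ∎

*Proof of (c).* Put $g_0=1-f_0$ and $g_1=f_1$. Choose orthonormal bases of $L^2(p)$ and $L^2(q)$ that contain the constant function, and expand $g_0,g_1$ in the product bases. Let $g_{x,S}$ collect the terms whose nonconstant factors occupy exactly the coordinates $S$.

Under a product coupling $\nu$, we have $\mathbb E_\nu g_{0,S}g_{1,S'}=0$ for $S\ne S'$. For $S=S'$, the pairing is a tensor product of $|S|$ bilinear forms of norm at most $\rho$. Therefore
$$|\mathbb E_\nu g_{0,S}g_{1,S}|\le\rho^{|S|}\|g_{0,S}\|_2\|g_{1,S}\|_2.$$
Each $g_x$ has variance at most $1/4$. By Cauchy–Schwarz, the terms with $|S|>d$ contribute at most $\rho^{d+1}/4$ to (2) in absolute value.

Let $\Psi_x$ be the vector of the $D'=O(n^d)$ basis functions with at most $d$ nonconstant factors. The remaining terms sum to $c_0^\top M_\nu c_1$, where $c_x=\mathbb E\,g_x\Psi_x$ and $M_\nu=\mathbb E_\nu\Psi_0(Z)\Psi_1(Z')^\top$. The matrix $M_\nu$ is known and has operator norm at most one, and $\|c_x\|\le1$.

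From $k$ records per group, form the empirical means $\hat c_0,\hat c_1$. They are independent and unbiased, with covariance matrices $\preceq\mathrm{Id}/k$. Hence $\hat c_0^\top M_\nu\hat c_1$ is unbiased and has variance at most $2/k+D'/k^2$.

Put $\eta=\varepsilon/2-\rho^{d+1}/4>0$. Some $k=O(n^{d/2})$ gives error at most $\eta$ with probability at least $3/4$. With probability at least $0.9$, the median over $O(n)$ independent batches has error at most $\eta$ for all $e^{O(n)}$ listed models at once. Each median is then within $\varepsilon/2$ of its model's score. The range of the medians, widened by $\varepsilon/2$, satisfies (1). ∎

Choosing the largest permitted $d$ in (a) and (b), and $d=\lfloor\ln(1/\varepsilon)/\ln(1/\rho)\rfloor$ in (c), gives the following.

**Corollary 4.6.** On the star, no positive laws $p,q$ admit $\varepsilon$-sharp explainers with $\mathrm{poly}(n,1/\varepsilon)$ queries. If $\rho<1$, then for each sufficiently small fixed $\varepsilon$ and all large $n$,
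$$\frac{\ln\mathrm{Rec}(n,\varepsilon)}{\ln n}=\frac{\ln(1/\varepsilon)}{2\ln(1/\rho)}+O(1),\qquad\mathrm{Qry}(n,\varepsilon)=n^{\Theta(\log(1/\varepsilon))},$$
where the implied constants depend only on $\rho$.

If $p$ is a fair bit, swapping its two values negates $\xi$, so $\bar\rho=\rho$. Queries then obey the same exponent formula as records.

**Remark 4.7.** When $p\ne q$, the lower bounds of Proposition 4.5 hold even if the algorithm is promised not to read $X$. Some rule $\hat X(z)$ recovers the group with error probability $e^{-\Omega(n)}$. Replacing $f$ by $z\mapsto f(\hat X(z),z)$ changes every model's score by at most $e^{-\Omega(n)}$. A query to the new algorithm is a query to the old one, and polynomially many records agree with probability $1-o(1)$. The bounds thus cover the purely indirect influence that LEWIS is designed to measure.

### 4.3 Computing Sharp Bounds in Any Diagram

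We return to a general diagram. Let $N$ bound the support sizes of $P_0$ and $P_1$.

**Proposition 4.8.** Let $G$ be a diagram without hidden confounders, with known positive attribute distribution. Let $\varepsilon,\delta\in(0,1)$ and $H=B+\ln(8/\delta)$. There is an explainer that uses
$$m=O\Big(\sqrt{NH/\varepsilon^3}+H/\varepsilon^2\Big)$$
records per group and, for every $f$, satisfies (1) with probability at least $1-\delta$.

*Proof.* Set
$$\eta=\frac\varepsilon{10},\quad U=\frac{3H}{\eta^2},\quad T=\lceil\max(N/\eta,\,4U)\rceil,\quad r=\sqrt{U/T}\le\frac12,\quad m=\lceil6\sqrt{UT}\rceil.$$

*Sampling.* In group $x$, give each input $v$ a total of $\lfloor TP_x(v)\rfloor$ tokens. Use a Poisson number of records from each group, with mean $m_0=-T\ln(1-r)\le2\sqrt{UT}$. In each group, this number exceeds $m$ with probability at most $e^{(e-1)m_0-m}\le e^{-H}\le\delta/8$. We count that event as a failure and analyze the uncapped process.

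Send a record with input $v$ to at most one token of $v$, choosing each with probability $1/(TP_x(v))$. *Mark* the tokens that receive a record. By Poisson splitting, all tokens are marked independently with probability $r$.

*The estimator.* Fix a listed model, and let $\nu$ be its joint law of $(\mathbf I_{X\leftarrow0},\mathbf I_{X\leftarrow1})$. For a group-0 token $i$ of $v$ and a group-1 token $j$ of $v'$, put
$$W_{ij}=\frac{\nu(v,v')\,(1-f(v))\,f(v')}{T\,P_0(v)\,P_1(v')}.$$
Since $\nu$ has marginals $P_0$ and $P_1$, every row sum and column sum is at most one. Let $W=\sum_{i,j}W_{ij}\le T$. Without the rounding of token counts, $W/T$ would equal $\theta$. Rounding removes at most $N/T\le\eta$ of the mass of each group, so $|W/T-\theta|\le2\eta$.

Let $S_1$ be the sum of $W_{ij}$ over marked $i$ and all $j$. Let $S_2$ be the sum over marked $i$ and marked $j$. The explainer can compute $\hat\theta=S_2/U$.

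*Concentration.* The sum $S_1$ has independent $[0,1]$-valued terms, one per row, and mean $rW\le rT$. Since $rT\ge U$, the Chernoff bound gives $|S_1-rW|\le\eta rT$ except with probability $2e^{-H}$.

Condition on group-0 marks for which this holds. Then $S_2$ has independent $[0,1]$-valued terms, one per column, and mean $rS_1\le2U$. So $|S_2-rS_1|\le2\eta U$ except with probability $2e^{-H}$. As $U=r^2T$, these estimates give $|\hat\theta-\theta|\le5\eta$.

Summing over the $e^B$ listed models gives failure probability at most $\delta/2$. The two caps add at most $\delta/4$. The range of the estimates, widened by $5\eta$, satisfies (1). ∎

If in-degrees and domain sizes are bounded and $\mathbf I=\mathbf V$, then $B=O(\log N)$. Combine this with Propositions 4.1 and 4.2(a) at $a=b=1/2$. For every fixed $\varepsilon<1/4$, **the worst-case record complexity over such diagrams is $\Theta(\sqrt{N\log N})$**.

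## 5 Related Work and Discussion

**Bounds on probabilities of causation.** For an unconfounded binary attribute, the LEWIS interval is that of Tian and Pearl [18]. Covariates and mediators can narrow it [6, 15, 17]. Closest to our diagram, Demuru, Musio and Dawid [7] give sharp bounds for one binary mediator with independent mechanisms. They show that under partial mediation both endpoints can improve. General diagrams can be handled by polynomial programming [9, 21], and exact inference is NP-hard [20]. These works concern what follows from a given outcome table and the cost of computing it. Our lower bounds allow unlimited computation and concern how much of the table must be seen. We know of no earlier bounds of this kind for these scores.

**Hidden shifts.** Gavinsky, Roetteler and Roland [12] proved an exponential classical lower bound for finding the shift of a random Boolean function. Chen, Nadimpalli, Randolph, Servedio and Zamir [4] proved that testing for a shift needs $\Omega(2^{n/2})$ queries and can be done with $O(n2^{n/2})$ at constant distance. Our planted algorithms extend their construction to arbitrary joint laws, and Proposition 4.2(c) is their argument in our setting. The new parts are (a) and (b). For random records, they give the exact order $\sqrt{n2^n}$, its leading constant, and the optimal interval beyond the threshold.

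**Techniques.** Truncated second moments are standard in detection problems [3], and the balance between $\ln N$ and relative entropy is familiar from the random energy model [8]. The decay of high-degree terms under maximal correlation is due to Witsenhausen [19] and Mossel [14]. Estimating a quadratic functional in dimension $D$ from about $\sqrt D$ samples follows the approach of Kong and Valiant [13].

**Black-box explanations and audits.** Query bounds are known for finding nearby inputs with a different decision [1] and for estimating demographic parity [10]. Neither task optimizes over unknown causal mechanisms. That optimization is the source of our lower bounds, since the score in any single known model can be estimated with $O(1/\varepsilon^2)$ queries.

**Assumptions and limitations.** The lower bounds apply to explainers that must be valid for all algorithms. A promise that $f$ is linear or monotone excludes our hard instances. The upper bounds use the known attribute distribution and the absence of hidden confounders, and they may take exponential time. Two gaps remain for adaptive queries. For fair bits and fixed $\varepsilon<1/4$, the complexity lies between $\Omega(2^{n/2})$ and $O(\sqrt{n2^n})$. When $\bar\rho<\rho<1$, we determine the query exponent only up to a constant factor.
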